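# Exactly Gaussian pre-activations in finite-width neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of deep networks at initialization assumes that pre-activations are Gaussian. This is true at infinite width. Wolinski and Arbel asked whether a suitable activation function and weight distribution can make it true at finite width, and built such pairs under the assumption that the units of a layer are independent. We settle the question without that assumption. With a continuous non-constant activation and i.i.d. weights, no such pair exists at any width above one. At even widths, choosing a new activation and a new symmetric weight law for every layer does not help, and the distance to the Gaussian cannot vanish with depth. In contrast, at every width there are step activations and non-Gaussian weights that keep all pre-activations exactly Gaussian at all depths.

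## 1 Introduction

Signal propagation analyses of deep networks treat each pre-activation as a Gaussian variable, and so do the initialization rules derived from them (Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). This *Gaussian hypothesis* is a theorem when the widths tend to infinity (Neal, 1996; Matthews et al., 2018; Hanin, 2023).

At finite width, it fails for the usual designs. For instance, the units of ReLU networks acquire heavier tails with each layer (Vladimirova et al., 2019, 2021; Zavatone-Veth and Pehlevan, 2021; Noci et al., 2021). Such results do not say whether another design would do better.

Wolinski and Arbel (2022) raised this question: can the activation $\phi$ and the law of the weights be chosen so that pre-activations stay Gaussian through all layers of a narrow network? They reduce it to the identity
$$W\phi(G)\sim\mathcal N(0,1), \tag{1}$$
where $W$ is a rescaled weight and $G$ is an independent standard Gaussian variable. They then construct solutions with symmetric Weibull weights. Under (1), a layer of *independent* standard Gaussian units produces a layer of standard Gaussian units.

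The new units share their inputs, however, so they are dependent and the argument cannot be repeated. Dependence alone does not decide the question. A sum of dependent variables can be Gaussian, and a different weight law might compensate for the dependence. We show that both answers occur, depending on the regularity of $\phi$.

**Contributions.**

- We prove two results on decompositions of a Gaussian variable (Section 2). The first extends Cramér's theorem to sums of conditionally i.i.d. symmetric variables, and the extension holds exactly when the number of terms is even. The second is a completeness property for factors of a Gaussian variable.
- We show that no continuous non-constant activation and no i.i.d. weight law preserve a Gaussian distribution through three layers, at any width above one (Theorem 3.1). For even widths and symmetric weights, this extends to layer-dependent designs and to any three consecutive layers (Theorem 3.2). The gap is uniform over the depth and the weight laws (Theorem 3.3).
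- We construct step activations for which all layers are exactly Gaussian, although the weights are not Gaussian and the units are dependent (Theorem 3.4).

Section 4 compares these results with earlier work. Section 5 describes what remains open.

## 2 Gaussian sums and products

Throughout, *Gaussian* means $\mathcal N(0,v)$ with $v>0$. We write $G$ for a standard Gaussian variable, $\gamma$ for its density and $\Phi$ for its distribution function. Proofs are given in the appendix.

A pre-activation is a sum of products, and we study the two operations in turn. By Cramér's theorem, independent variables with a Gaussian sum are normal. The terms of a pre-activation are only independent given the earlier layers, so we need a conditional version.

**Theorem 2.1 (Gaussian sums).** *Let $U_1,\dots,U_n$ be i.i.d. conditionally on a $\sigma$-field $\mathcal F$, with $U_1+\dots+U_n\sim\mathcal N(0,nv)$ and $v>0$. Assume one of the following:*

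*(a) $n$ is even and the conditional law of $U_1$ is symmetric;*

*(b) $n\ge2$ and $U_1\sim\mathcal N(0,v)$.*

*Then the conditional law of $U_1$ given $\mathcal F$ is almost surely $\mathcal N(0,v)$.*

In case (a), each term inherits two bounds from the sum, one on its tails and one on its characteristic function. Together they fall exactly on the critical case of Hardy's uncertainty principle. The parity assumption is necessary.

**Proposition 2.1.** *For every odd $n$, there are conditionally i.i.d. symmetric variables whose sum is $\mathcal N(0,n)$ and whose conditional law is never $\mathcal N(0,1)$.*

We now turn to products.

**Definition 2.1 (Gaussian pair).** Independent real random variables $W$ and $Y$ form a *Gaussian pair* if $WY$ is Gaussian.

For example, a symmetrized Rayleigh variable and $\cos(\pi\Phi(G))$ form a Gaussian pair, by the Box–Muller formula. A factor can also be discrete. Let $Y$ equal $1$ with probability $3/4$ and $1/2$ with probability $1/4$, and let $W$ have density
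$$p(w)=\frac43\sum_{k\ge0}\Big(-\frac23\Big)^k\gamma(2^kw). \tag{2}$$
The terms alternate and decrease in modulus, so $p>0$. The integral of $p$ is $\frac43\sum_k(-1/3)^k=1$. The density of $WY$ is $\frac34p(w)+\frac12p(2w)=\gamma(w)$.

When the support of $Y$ has no gaps, the rescaled copies of $W$ determine every bounded continuous even function.

**Theorem 2.2 (Gaussian products).** *Let $(W,Y)$ be a Gaussian pair, and suppose that the support $J$ of $Y$ is an interval with more than one point. Let $f$ be bounded and continuous. If $\mathbb Ef(tW)=c$ for all $t\in J$, then $f(z)+f(-z)=2c$ for all $z\in\mathbb R$.*

No smoothness is assumed on the law of $W$, and $J$ may be a short interval far from zero.

## 3 Pre-activations of finite networks

Consider a fully connected network with widths $n_\ell$ and measurable activations $\phi_\ell$. Its pre-activations and post-activations are
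$$Z_j^{(\ell)}=B_j^{(\ell)}+\sum_{i=1}^{n_{\ell-1}}W_{ji}^{(\ell)}X_i^{(\ell-1)}\quad(\ell\ge2),\qquad X_j^{(\ell)}=\phi_\ell\big(Z_j^{(\ell)}\big)\quad(\ell\ge1).$$
Of the first layer we only require that its units $Z_j^{(1)}$ are i.i.d. given a $\sigma$-field $\mathcal F_0$. This covers a random input, which generates $\mathcal F_0$. It also covers a fixed input, in which case the units are i.i.d. and we take $\mathcal F_0$ trivial.

The weights and biases of layers $\ell\ge2$ are mutually independent, and independent of $\mathcal F_0$ and $Z^{(1)}$. Within a layer, the weights share a law other than $\delta_0$, and the biases share a symmetric law, possibly $\delta_0$. We make no moment assumption.

Let $\mathcal F_\ell$ be generated by $\mathcal F_0,Z^{(1)},\dots,Z^{(\ell)}$. The units of layer $\ell$ are i.i.d. given $\mathcal F_{\ell-1}$.

**Definition 3.1.** Layer $\ell$ is *Gaussian* if $Z_1^{(\ell)}$ is Gaussian. A layer $\ell\ge2$ is *matched* if $(W_{11}^{(\ell)},X_1^{(\ell-1)})$ is a Gaussian pair. It is *rigid* if $n_{\ell-1}$ is even, or if it is matched and $n_{\ell-1}\ge2$.

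Gaussianity of a layer thus concerns only the law of one unit, which is the weakest form of the hypothesis. Theorem 2.1 turns it into a condition on the previous layer.

**Lemma 3.1.** *Let layer $\ell\ge2$ have symmetric weights, and suppose that $X_1^{(\ell-1)}$ is not almost surely zero. The layer is Gaussian if the following three conditions hold:*

1. *its biases are $\mathcal N(0,\tau^2)$ for some $\tau\ge0$;*
2. *it is matched;*
3. *$|X_1^{(\ell-1)}|$ is independent of $\mathcal F_{\ell-2}$.*

*If the layer is rigid, these conditions are also necessary.*

Identity (1) takes care of the second condition. The third is the obstruction: the activation has to erase all information about the scale of its argument from the modulus of its output. Theorem 2.2 prevents continuous functions from doing so.

**Theorem 3.1 (One activation and one weight law).** *Let $\phi$ be continuous and non-constant, and let $W$ be any real random variable that is not almost surely zero. Suppose that $\phi_1=\phi_2=\phi$, that the weights of layers $\ell=2,3$ are distributed as $W/\sqrt{n_{\ell-1}}$, and that these two layers have the same bias law. Let the first layer be i.i.d. $\mathcal N(0,q)$ with $q>0$. If $n_2\ge2$, then $Z_1^{(2)}$ and $Z_1^{(3)}$ are not both $\mathcal N(0,q)$.*

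Both thresholds are sharp. Under (1), the first two layers are Gaussian at any width, and all layers are Gaussian at width one.

One may try to correct the failure by choosing new variances, weight laws and activations in each layer. The next result rules this out for rigid layers, and in particular for all even widths.

**Theorem 3.2 (Layer-dependent designs).** *Let $\ell\ge2$, and let $\phi_{\ell-1}$ and $\phi_\ell$ be continuous and non-constant. If layers $\ell$ and $\ell+1$ are rigid and have symmetric weights, then layers $\ell-1$, $\ell$ and $\ell+1$ are not all Gaussian.*

The obstruction survives approximation. Write $d(Z)=\sup_z|\mathbb P(Z\le z)-\Phi(z)|$.

**Theorem 3.3 (Uniform gap).** *Fix a continuous non-constant $\phi$, an integer $n\ge2$ and $\tau\in[0,1)$. Consider all networks with activation $\phi$, constant width $n$, symmetric weights, and bias variances at most $\tau^2$. The laws may depend on the layer. If $n$ is odd, require in addition that $W_{11}^{(\ell)}\phi(G)$ be Gaussian for every $\ell\ge2$. There is $\delta=\delta(\phi,n,\tau)>0$ such that every such network satisfies*
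$$\max\big\{d(Z_1^{(\ell-1)}),\,d(Z_1^{(\ell)}),\,d(Z_1^{(\ell+1)})\big\}\ge\delta\qquad\text{for all }\ell\ge2.$$

In particular, the units of these networks never converge in law to $\mathcal N(0,1)$ as the depth grows.

Without continuity there is one obvious solution, the sign activation with Gaussian weights. It is not the only one.

**Theorem 3.4 (Exactly Gaussian networks).** *Let $(W,Y)$ be a Gaussian pair with $WY\sim\mathcal N(0,1)$, where $W$ is symmetric and $Y>0$ takes finitely many values. For every $N$, there is an odd step function $\phi$, with finitely many jumps and with $|\phi(G)|$ distributed as $Y$, that has the following property.*

*Take any network with activation $\phi$, widths at most $N$, weights distributed as $W/\sqrt{n_{\ell-1}}$, no biases, and an i.i.d. $\mathcal N(0,1)$ first layer. Then $Z_j^{(\ell)}\sim\mathcal N(0,1)$ for all $j$ and $\ell$.*

The pair (2) gives an activation with values $\pm1$ and $\pm\frac12$ away from the origin. The units of this network are dependent: for $\ell\ge2$, the squares of two of them have covariance $(\mathbb EW^2)^2\operatorname{Var}(Y^2)/n_{\ell-1}>0$.

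**Remark 3.1.** Independence of the weights is also essential to the negative results. Suppose that (1) holds and that the width is a constant $n$. Use no biases, and take weight matrices $OD^{(\ell)}$, where $O$ is orthogonal and $D^{(\ell)}$ is diagonal with i.i.d. entries distributed as $W$. If $Z^{(\ell-1)}\sim\mathcal N(0,I_n)$, then $D^{(\ell)}\phi(Z^{(\ell-1)})\sim\mathcal N(0,I_n)$, and hence $Z^{(\ell)}\sim\mathcal N(0,I_n)$. This variant of orthogonal initialization (Saxe et al., 2014) makes every solution of (1) exact at all depths.

## 4 Comparison with earlier results

### 4.1 Matched initializations

The reduction to (1) and the use of Mellin transforms to study it are due to Wolinski and Arbel (2022). Their conclusion is conditional on independence within layers. Theorems 3.1 and 3.3 show that in the actual network it fails from the third layer, and that depth does not restore it. The defect can be quantified.

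**Proposition 4.1.** *Assume (1) with $W$ symmetric, and put $X=\phi(G)$. Take constant width $n$, weights distributed as $W/\sqrt n$, no biases, and an i.i.d. $\mathcal N(0,1)$ first layer. Then*
$$\liminf_{n\to\infty}\ n\Big(\mathbb E\big[(Z_1^{(3)})^4\big]-3\Big)\ \ge\ \frac{3\operatorname{Cov}(X^2,G^2)^2\operatorname{Var}(X^2)}{4(\mathbb EX^2)^4}.$$

The right side is positive when $\phi$ is odd and strictly increasing. Ordinary Gaussian weights also give a fourth cumulant of order $1/n$ (Yaida, 2020). For such activations, matching therefore removes the error in the second layer but does not improve its order in the third.

### 4.2 Tail descriptions and wide expansions

Earlier proofs of non-Gaussianity at finite width concern specific designs. The exact densities of Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) require Gaussian weights with linear or ReLU activations. Vladimirova et al. (2021) compute the tail exponents of ReLU units under symmetric Weibull-tail weights. We use a form of their observation that symmetric weights cannot systematically cancel one large term, in the proof of Theorem 3.3.

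Quantitative central limit theorems (Favaro et al., 2025; Celli, 2026) describe how fast the Gaussian limit is approached for a given design. They do not exclude exact cancellation for a tuned one. Comparing moments does not readily exclude it either, because each further even moment of a unit involves a new moment of the weights. Theorem 2.1 uses the whole characteristic function, which is why Theorem 3.2 covers all symmetric weight laws.

## 5 Further questions

**Odd widths.** Theorem 3.1 covers every width above one. We do not know whether Theorem 3.2 extends to unmatched layers whose input width is odd and at least three. By Proposition 2.1, a proof would have to use more than conditional independence and symmetry.

**Size of the gap.** The constant in Theorem 3.3 comes from compactness. Its decay with $n$ would measure how accurate the Gaussian hypothesis can be made by tuning the weights for a given activation.

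**Several inputs.** Edge of Chaos analyses also use the joint law of a unit at two inputs. Our negative results already apply to one input. The two-input behavior of the networks of Theorem 3.4 and Remark 3.1 remains to be described.

## 6 Conclusion

A continuous non-constant activation and a law of i.i.d. weights cannot preserve Gaussian pre-activations at any finite width above one. Exact preservation is possible if the activation has jumps, or if the weights are coupled.

## Appendix A. Classical tools

**Lemma A.1 (Cramér, 1936).** *If a finite sum of independent real random variables has a normal law, then each term has a normal law, possibly degenerate.*

**Lemma A.2 (Hardy, 1933).** *Let $v>0$. Let $F$ be entire, with $|F(t+is)|\le e^{vs^2/2}$ and $|F(t)|\le e^{-vt^2/2}$ for all real $s,t$. Then $F(z)=F(0)e^{-vz^2/2}$.*

*Proof.* We recall the standard argument. The function $K(z)=F(z)e^{vz^2/2}$ satisfies $|K(t)|\le1$ and $|K(t+is)|\le e^{vt^2/2}$. Take $\varepsilon>0$ and $\theta\in(0,\pi/2)$ with $4\varepsilon\tan\theta\ge v$. Since $|e^{i\varepsilon z^2}|=e^{-2\varepsilon ts}$, the function $K(z)e^{i\varepsilon z^2}$ is bounded by $1$ on both edges of the sector $0\le\arg z\le\theta$. Its order is at most $2<\pi/\theta$, so the Phragmén–Lindelöf principle bounds it by $1$ inside the sector.

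Letting $\theta\uparrow\pi/2$ and then $\varepsilon\downarrow0$ gives $|K|\le1$ on the first quadrant. The hypotheses are invariant under $F\mapsto F(-z)$ and $F\mapsto\overline{F(\bar z)}$, so $|K|\le1$ everywhere. By Liouville's theorem, $K$ is constant. ∎

**Lemma A.3 (Stromquist and Woodall, 1985).** *Let $\mu_1,\dots,\mu_m$ be non-atomic probability measures on $[0,1]$, and let $\alpha\in[0,1]$. There is a finite union of intervals $A$ such that $\mu_k(A)=\alpha$ for every $k$.*

By a monotone change of variable, the same holds on $[0,\infty)$.

Finally, let $(W,Y)$ be a Gaussian pair with $WY\sim\mathcal N(0,v)$. Both factors are almost surely nonzero, and
$$\mathbb E|W|^s\ \mathbb E|Y|^s=\frac{(2v)^{s/2}}{\sqrt\pi}\,\Gamma\Big(\frac{s+1}2\Big)\ne0\qquad\text{for }\operatorname{Re}s>-1. \tag{3}$$
Tonelli's theorem for real $s$ shows that both expectations converge absolutely. In particular, neither of them vanishes in this half-plane.

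## Appendix B. Proofs for sums and products

### Proof of Theorem 2.1

For real $s$, let $M(s)=\mathbb E[e^{sU_1}\mid\mathcal F]$. Conditional independence gives
$$\mathbb E[M(s)^n]=e^{nvs^2/2}. \tag{4}$$
By Jensen's inequality, $\mathbb Ee^{sU_1}=\mathbb EM(s)\le e^{vs^2/2}$.

*Case (a).* Let $\psi(t)=\mathbb E[e^{itU_1}\mid\mathcal F]$, which is real by symmetry. Since $n$ is even,
$$\mathbb E|\psi(t)|^n=\mathbb E[\psi(t)^n]=e^{-nvt^2/2},$$
and so $\mathbb E|\psi(t)|\le e^{-vt^2/2}$.

For $A\in\mathcal F$, put $F_A(z)=\mathbb E[\mathbf 1_Ae^{izU_1}]$. This function is entire, because $U_1$ has all exponential moments. It satisfies
$$|F_A(t+is)|\le\mathbb Ee^{-sU_1}\le e^{vs^2/2},\qquad |F_A(t)|\le\mathbb E|\psi(t)|\le e^{-vt^2/2}.$$
Lemma A.2 gives $F_A(t)=\mathbb P(A)e^{-vt^2/2}$. As $A$ is arbitrary, $U_1$ is $\mathcal N(0,v)$ and independent of $\mathcal F$.

*Case (b).* Now $\mathbb EM(s)=e^{vs^2/2}$. Thus (4) is the case of equality in Jensen's inequality for $x\mapsto x^n$, which is strictly convex on $[0,\infty)$. Hence, almost surely, $M(s)=e^{vs^2/2}$ for all rational $s$. This identifies the conditional law. ∎

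### Proof of Proposition 2.1

*A polynomial identity.* Let $\mathcal Q$ be the set of non-constant real polynomials $Q$ of degree at most $n$ with $Q(0)=1$. We claim that $0$ lies in the convex hull of $\{Q^n-1:Q\in\mathcal Q\}$.

If not, there is a nonzero linear form $L$ on the span of $x,\dots,x^{n^2}$ such that $L(Q^n-1)\ge0$ for all $Q\in\mathcal Q$. For every $R$ in the span of $x,\dots,x^n$, the polynomial
$$\lambda\mapsto L\big((1+\lambda R)^n-1\big)$$
is then nonnegative on $\mathbb R$ and vanishes at $0$. Its linear coefficient is therefore zero. Since $n$ is odd, its coefficient of degree $n$ is zero too. So $L(R)=L(R^n)=0$.

The first equality gives $L(x^k)=0$ for $1\le k\le n$. By polarization, the second gives $L(R_1\cdots R_n)=0$ for all such $R_1,\dots,R_n$, hence $L(x^k)=0$ for $n\le k\le n^2$. Thus $L=0$, a contradiction.

We obtain $Q_1,\dots,Q_m\in\mathcal Q$ and probabilities $p_1,\dots,p_m$ with $\sum_jp_jQ_j^n\equiv1$.

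*The conditional laws.* For $\varepsilon>0$, put
$$\psi_j(t)=e^{-t^2/2}\,Q_j\big(\varepsilon(e^{t^2/(4n)}-1)\big)=\sum_{k=0}^nc_{jk}\,e^{-(1-k/(2n))t^2/2}.$$
For each $j$, the coefficients sum to $1$ and tend to $(1,0,\dots,0)$ as $\varepsilon\to0$. A centered normal density with variance in $[1/2,1]$ is at most $\sqrt2\,\gamma$. So for small $\varepsilon$, each $\psi_j$ is the characteristic function of a symmetric probability density. This density differs from $\gamma$, since $Q_j$ is not constant.

Draw $j$ with probability $p_j$, and then draw $U_1,\dots,U_n$ independently from the $j$-th density. Their sum has characteristic function $\sum_jp_j\psi_j(t)^n=e^{-nt^2/2}$. ∎

### Proof of Theorem 2.2

After rescaling and subtracting $c$, we may assume that $WY\sim\mathcal N(0,1)$ and $c=0$. The function $F(t)=\mathbb Ef(tW)$ is bounded and vanishes on $J$. Define
$$h(u)=\mathbb EF(e^{-u}Y)=\mathbb Ef(e^{-u}G)=\int f(z)\,e^u\gamma(e^uz)\,dz.$$
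The last integral is holomorphic for $|\operatorname{Im}u|<\pi/4$, so $h$ is real analytic. Differentiating under the integral gives $h^{(k)}(u)=\mathbb E[f(e^{-u}G)P_k(G)]$ for some polynomials $P_k$. Hence every derivative of $h$ is bounded on $\mathbb R$.

It suffices to prove that $h\equiv0$. Indeed, we then have
$$\int_0^\infty\big(f(z)+f(-z)\big)e^{-\lambda z^2}dz=0\qquad\text{for all }\lambda>0,$$
and the theorem follows from the uniqueness of Laplace transforms and the continuity of $f$.

*(i) Two easy cases.* If $0\in J$, then $e^{-u}Y\in J$ for $u\ge0$. So $h$ vanishes on a half-line, and hence everywhere. Otherwise, replacing $(W,Y)$ by $(-W,-Y)$ if necessary, we may assume $a=\min J>0$. If $J$ is unbounded, then $e^{-u}Y\in J$ for $u\le0$, and again $h\equiv0$.

It remains to treat $J=[a,b]$ with $0<a<b<\infty$.

*(ii) Zeros of the Mellin transform.* The function $m(s)=\mathbb EY^{-s}$ is entire and of exponential type. Suppose that it has finitely many zeros. Hadamard's factorization theorem gives $m(s)=P(s)e^{\kappa s}$ for a polynomial $P$. Since $|m|\le1$ on the imaginary axis, $\kappa$ is real and $P$ is constant. Then $Y$ is constant, which is excluded.

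So $m$ has a sequence of zeros $s_j$ with $|s_j|\to\infty$. By (3), all of them satisfy $\operatorname{Re}s_j\ge1$.

*(iii) The Laplace transform of $h$.* For $\operatorname{Re}s>0$, Fubini's theorem and the substitution $t=e^{-u}Y$ give
$$\hat h(s):=\int_0^\infty h(u)e^{-su}du=\mathbb E\Big[Y^{-s}\int_0^YF(t)t^{s-1}dt\Big]=m(s)\int_0^aF(t)t^{s-1}dt.$$
The last equality holds because $F$ vanishes on $[a,Y]$. Therefore $\hat h(s_j)=0$ for every $j$.

Suppose that $h\not\equiv0$. By analyticity, there is a smallest $k\ge0$ with $h^{(k)}(0)\ne0$. Integrating by parts $k+2$ times yields
$$s^{k+1}\hat h(s)=h^{(k)}(0)+\frac1s\Big(h^{(k+1)}(0)+\int_0^\infty h^{(k+2)}(u)e^{-su}du\Big).$$
The bracket is bounded on $\operatorname{Re}s\ge1$. Taking $s=s_j$ and letting $j\to\infty$ gives $h^{(k)}(0)=0$, a contradiction. ∎

## Appendix C. Proofs for networks

We begin with two auxiliary lemmas.

**Lemma C.1.** *Let $W$ be independent of $(X,\mathcal F)$. If the conditional law of $WX$ given $\mathcal F$ is almost surely $\mathcal N(0,v)$ for a constant $v>0$, then $|X|$ is independent of $\mathcal F$.*

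*Proof.* The pair $(W,X)$ is Gaussian. For real $t$,
$$\mathbb E|W|^{it}\ \mathbb E\big[|X|^{it}\mid\mathcal F\big]=\mathbb E|\sqrt v\,G|^{it}.$$
The first factor is nonzero by (3). So the conditional characteristic function of $\log|X|$ is deterministic. ∎

**Lemma C.2.** *Let $(W_i,Y_i)$, $1\le i\le n$, be independent copies of a Gaussian pair, where the support $J$ of $Y_1$ is an interval with more than one point. Let $B\sim\mathcal N(0,\tau^2)$, $\tau\ge0$, be independent of them. If $\phi$ is continuous and $|\phi(B+\sum_iW_iY_i)|$ is independent of $(Y_1,\dots,Y_n)$, then $\phi$ is constant.*

*Proof.* Put
$$g(z)=\min\big\{1,\ \big||\phi(z)|-|\phi(0)|\big|\big\},\qquad\Lambda(y)=\mathbb Eg\Big(B+\sum_iy_iW_i\Big).$$
By the independence assumption, $\Lambda(Y_1,\dots,Y_n)$ is almost surely equal to a constant $c$. Since $\Lambda$ is continuous, $\Lambda=c$ on $J^n$.

Fix $y_2,\dots,y_n\in J$, and let $f(z)=\mathbb Eg(B+z+\sum_{i\ge2}y_iW_i)$. Then $\mathbb Ef(tW_1)=c$ for $t\in J$, so Theorem 2.2 gives $f(z)+f(-z)=2c$. At $z=0$, this reads $\Lambda(0,y_2,\dots,y_n)=c$.

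Remove the coordinates one at a time in this way. The last step applies to $f(z)=\mathbb Eg(B+z)$. As $B$ is symmetric, it gives
$$\mathbb Eg_0(B+z)=0\ \text{ for all }z,\qquad\text{where } g_0(x)=g(x)+g(-x)-2c.$$
It follows that $g_0\equiv0$. This is immediate if $\tau=0$. If $\tau>0$, it holds because the two-sided Laplace transform of $g_0(x)e^{-x^2/(2\tau^2)}$ vanishes identically.

Since $g(0)=0$, we get $c=0$. Since $g\ge0$, we then get $g\equiv0$. So $|\phi|$ is constant, and by continuity so is $\phi$. ∎

### Proof of Lemma 3.1

Write $n=n_{\ell-1}$, $X_i=X_i^{(\ell-1)}$, $W_i=W_{1i}^{(\ell)}$, $U_i=W_iX_i$ and $S=\sum_iU_i$. Given $\mathcal F_{\ell-2}$, the $U_i$ are i.i.d. and symmetric.

*Sufficiency.* By condition 3, the $|X_i|$ are conditionally i.i.d. with a deterministic law, so they are i.i.d. By symmetry of the weights, $(U_i)_i$ has the law of $(W_i|X_i|)_i$. Hence the $U_i$ are i.i.d., and they are Gaussian by condition 2. Condition 1 then makes $B_1^{(\ell)}+S$ Gaussian.

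*Necessity.* By Lemma A.1, the bias and $S$ are normal, and they are centered by symmetry. This gives condition 1. Write $S\sim\mathcal N(0,nv)$ with $v\ge0$.

Multiplying the $U_i$ by independent random signs does not change their joint law. Averaging over the signs gives $\mathbb ES^2=n\mathbb EU_1^2$, so $v=\mathbb EU_1^2>0$.

Since the layer is rigid, case (a) or case (b) of Theorem 2.1 applies. The conditional law of $U_1$ given $\mathcal F_{\ell-2}$ is thus $\mathcal N(0,v)$. Condition 2 follows, and Lemma C.1 gives condition 3. ∎

### Proof of Theorem 3.1

Suppose that both variables are $\mathcal N(0,q)$. The terms of $Z_1^{(2)}$ are independent. By Lemma A.1, the biases are $\mathcal N(0,\tau^2)$ for some $\tau\ge0$, and
$$W\phi(\sqrt q\,G)\sim\mathcal N(0,q-\tau^2).$$
This product is not almost surely zero, so $q>\tau^2$.

Put $v=(q-\tau^2)/n_2$ and $U_j=W_{1j}^{(3)}X_j^{(2)}$. The $U_j$ are i.i.d. given $\mathcal F_1$. Each is $\mathcal N(0,v)$, because $Z_j^{(2)}\sim\mathcal N(0,q)$. Their sum is $\mathcal N(0,n_2v)$, as one sees by dividing the characteristic function of $Z_1^{(3)}$ by that of the bias.

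By Theorem 2.1(b) and Lemma C.1, $|\phi(Z_1^{(2)})|$ is independent of $\mathcal F_1$. The variables $Y_i=X_i^{(1)}$ are i.i.d. Their support is the closure of $\phi(\mathbb R)$, which is an interval with more than one point. Lemma C.2, applied with $W_i=W_{1i}^{(2)}$, shows that $\phi$ is constant. This is a contradiction. ∎

### Proof of Theorem 3.2

Suppose that the three layers are Gaussian. Then $X_1^{(\ell-1)}$ and $X_1^{(\ell)}$ are not almost surely zero, so the three conditions of Lemma 3.1 hold at layers $\ell$ and $\ell+1$.

The conditions at layer $\ell$ show that its biases are normal, and that the variables $Y_i=|X_i^{(\ell-1)}|$ are i.i.d. and almost surely nonzero. Their support is the closure of $|\phi_{\ell-1}|(\mathbb R)$, an interval with more than one point.

Put $W_i=W_{1i}^{(\ell)}\operatorname{sign}X_i^{(\ell-1)}$. By symmetry, the $W_i$ are i.i.d. and independent of $\mathcal F_{\ell-1}$ and of the bias. Each $(W_i,Y_i)$ is a Gaussian pair, and
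$$Z_1^{(\ell)}=B_1^{(\ell)}+\sum_iW_iY_i.$$
Condition 3 at layer $\ell+1$ says that $|\phi_\ell(Z_1^{(\ell)})|$ is independent of $\mathcal F_{\ell-1}$, hence of $(Y_i)_i$. By Lemma C.2, $\phi_\ell$ is constant, a contradiction. ∎

### Proof of Theorem 3.3

Layers $\ell-1,\ell,\ell+1$ form a network in the sense of Section 3, with $\mathcal F_{\ell-2}$ in the role of $\mathcal F_0$. So if the theorem fails, there is a sequence of admissible three-layer networks along which $Z_1^{(1)}$, $Z_1^{(2)}$ and $Z_1^{(3)}$ all converge in law to $G$. We extract a limiting network.

*(i) Tightness.* Let $\rho$ be the conditional law of $Z_1^{(1)}$ given $\mathcal F_0$. The mean measures $\mathbb E\rho$ converge weakly. By Markov's inequality and Prokhorov's theorem, the random measures $\rho$ are tight in the space of probability measures on $\mathbb R$. The biases are tight because their variances are bounded.

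For the weights, choose $\eta>0$ with $\mathbb P(|\phi(G)|>\eta)>0$, and let $k\in\{2,3\}$. Given $W_{11}^{(k)}$ and $\mathcal F_{k-1}$, the remainder $Z_1^{(k)}-W_{11}^{(k)}X_1^{(k-1)}$ is symmetric. With conditional probability at least $1/2$, adding it does not reduce the modulus of the first term (compare Vladimirova et al., 2021, Lemma 3.1). Hence, for $t>0$,
$$\mathbb P\big(|Z_1^{(k)}|>\eta t\big)\ge\tfrac12\,\mathbb P\big(|W_{11}^{(k)}|>t\big)\,\mathbb P\big(|X_1^{(k-1)}|>\eta\big).$$
By the portmanteau theorem, the last factor has a positive lower limit along the sequence. So the weights are tight.

*(ii) The limit.* Pass to a subsequence along which $\rho$, the weights and the biases converge in law. For bounded continuous $f_1,\dots,f_n$,
$$\mathbb E\prod_if_i(Z_i^{(1)})=\mathbb E\prod_i\int f_i\,d\rho.$$
The first layer therefore converges to a vector that is conditionally i.i.d. given the limiting random measure. Build a network from this vector and the limiting weight and bias laws, which are symmetric. Since $\phi$ is continuous, the continuous mapping theorem shows that the units of all three layers are $\mathcal N(0,1)$.

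*(iii) Contradiction.* By Fatou's lemma, the limiting biases have variance at most $\tau^2<1$. So the limiting weight laws are not $\delta_0$.

If $n$ is even, layers 2 and 3 of the limit are rigid. If $n$ is odd, the limiting $W_{11}^{(k)}\phi(G)$ is a limit of Gaussian variables and is not almost surely zero. It is therefore Gaussian, so both layers are matched, and again rigid. In both cases Theorem 3.2 is contradicted. ∎

### Proof of Theorem 3.4

Let $Y$ take the values $y_1,\dots,y_r$ with positive probabilities $p_1,\dots,p_r$. The variable $W$ has no atom, since an atom of $W$ would produce an atom of $WY$.

Let $W_1,W_2,\dots$ be independent copies of $W$. Let $\mathcal M$ consist of the law of $|G|$ and the laws of
$$\Big|n^{-1/2}\sum_{i=1}^nt_iW_i\Big|,\qquad 1\le n\le N,\quad t\in\{y_1,\dots,y_r\}^n.$$
This is a finite family of non-atomic measures.

We partition $[0,\infty)$ into finite unions of intervals $A_1,\dots,A_r$ such that
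$$\mu(A_k)=p_k\qquad\text{for all }\mu\in\mathcal M\text{ and all }k. \tag{5}$$
Suppose that $A_1,\dots,A_{k-1}$ have been chosen, with $k<r$. The remaining set has the same mass $p_k+\dots+p_r$ under every $\mu\in\mathcal M$. Apply Lemma A.3 to the normalized restrictions to this set, with $\alpha=p_k/(p_k+\dots+p_r)$. Intersecting the result with the remaining set gives $A_k$. Finally, let $A_r$ be what is left.

Define $\phi(z)=y_k\operatorname{sign}z$ for $|z|\in A_k$. We claim that, for every $\ell\ge1$, the conditional law of $|X_1^{(\ell)}|$ given $\mathcal F_{\ell-1}$ is the law of $Y$.

For $\ell=1$, this is (5) for the law of $|G|$. Suppose that it holds at layer $\ell-1$. Then all the $|X_i^{(\ell-1)}|$ lie in $\{y_1,\dots,y_r\}$ almost surely. By symmetry of the weights, the conditional law of $|Z_1^{(\ell)}|$ given $\mathcal F_{\ell-1}$ belongs to $\mathcal M$. So (5) gives the claim at layer $\ell$.

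Every layer $\ell\ge2$ now satisfies the three conditions of Lemma 3.1, and is therefore Gaussian. Its variance is $\mathbb E(WY)^2=1$. ∎

### Proof of Proposition 4.1

By (3), $W$ and $X$ have moments of all orders. Put $m=\mathbb EX^2=1/\mathbb EW^2$ and
$$V=\mathbb E\big[\phi(Z_1^{(2)})^2\mid\mathcal F_1\big].$$
The units of the second layer are $\mathcal N(0,1)$, so $\mathbb EV=m$.

Write $Z_1^{(3)}=n^{-1/2}\sum_jU_j$. Each $U_j$ is standard Gaussian, and given $\mathcal F_1$ the $U_j$ are i.i.d. and symmetric, with variance $V/m$. Expanding the fourth power gives
$$\mathbb E\big[(Z_1^{(3)})^4\big]-3=3\Big(1-\frac1n\Big)\frac{\operatorname{Var}V}{m^2}. \tag{6}$$
This is nonnegative, so we may assume $\operatorname{Var}(X^2)>0$.

Identify $X$ with $X_1^{(1)}$, and let $T=n^{-1}\sum_i(X_i^{(1)})^2$. The Cauchy–Schwarz inequality and exchangeability give
$$\operatorname{Var}V\ge\frac{\operatorname{Cov}(V,T)^2}{\operatorname{Var}T}=\frac{n\operatorname{Cov}\big(\phi(Z_1^{(2)})^2,X^2\big)^2}{\operatorname{Var}(X^2)}. \tag{7}$$

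By (1), we can write $Z_1^{(2)}=n^{-1/2}U+\sqrt{1-1/n}\,G'$, where $U=WX$ and $G'$ are standard Gaussian and $G'$ is independent of $(W,X)$. Let $e_k$ be the orthonormal Hermite polynomials, and put
$$a_k=\mathbb E[\phi(G)^2e_k(G)],\qquad b_k=\mathbb E[X^2e_k(U)].$$
Both sequences are square summable, and $b_k=0$ for odd $k$ because $W$ is symmetric. Mehler's formula yields
$$\operatorname{Cov}\big(\phi(Z_1^{(2)})^2,X^2\big)=\sum_{k\ge1}a_kb_kn^{-k/2}=\frac{a_2b_2}{n}+O(n^{-2}).$$
Here $a_2=\operatorname{Cov}(\phi(G)^2,G^2)/\sqrt2$ and $b_2=\operatorname{Var}(X^2)/(\sqrt2\,m)$. Substituting into (7), and then into (6), proves the bound. ∎
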